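\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\title{Random-turn games on multi-type Galton-Watson trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When two players alternate moves on a bi-type Poisson$(\lambda)$ Galton-Watson tree, one using the monochromatic edges and the other the rest, the draw probability is known to tend to $1$ as $\lambda\to\infty$. We show that if a coin decides who moves in each round, there are no draws for any $\lambda$. More generally, we study random-turn normal, mis\`ere and escape games on multi-type Galton-Watson trees whose edges are divided between the players by colour. If vertices of every colour can be childless and the coin is fair, an offspring tail of order $n^{-1/4}$ rules out draws and escapes. The exponent $1/4$ cannot be lowered, and we find the optimal exponents for every biased coin. Among offspring laws of finite mean, the existence of draws depends only on the supports of the laws. For the normal game on the bi-type Poisson tree with fixed colour proportions, we find the limit of the log-odds of winning on the scale $\lambda/\log\lambda$. This gives an explicit rate of exchange between owning edges and owning turns.
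\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the \emph{normal}, \emph{mis\`ere} and \emph{escape} games that Podder \cite{podder} introduced on multi-type Galton-Watson (GW) trees. Two players move a token away from the root, and the colours at the ends of an edge determine which of them may use it. We ask the following question: \emph{what becomes of the draws if a coin, rather than alternation, decides whose turn it is?}

The question owes its interest to the division of the edges. If both players may use every edge, the game can end only at a leaf, and the last toss alone decides the normal and mis\`ere games. With divided edges, each player has her own dead ends, and the two pull the token towards different parts of the tree.

\subsection{The games when the players alternate}
Holroyd and Martin \cite{hm} analysed the three games on single-type GW trees and found phase transitions. For instance, the normal game on the Poisson$(\lambda)$ tree has draws exactly when $\lambda>e$. Podder \cite{podder} expressed the outcome probabilities of the multi-type games as extreme fixed points. She showed that on the bi-type Poisson tree the probabilities of a draw and of an escape tend to $1$ as $\lambda\to\infty$. Later work treats Sprague-Grundy values \cite{martin}, longer moves \cite{jump}, traps and targets \cite{kprs}, and additive payoffs \cite{ars}, all with alternating turns. In \cite{fps} the player who moves at each vertex is random, but is known to both players before play begins.

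\subsection{Earlier work on random turns}
Games in which a fair coin awards each move are closely tied to the bidding games of Lazarus, Loeb, Propp, Stromquist and Ullman \cite{richman,auction}. They proved that there are no draws on a finite directed graph in which every vertex leads to a terminal one. Peres, Schramm, Sheffield and Wilson \cite{pssw} defined random-turn games with a separate directed graph for each player. For bounded terminal payoffs, they proved that the game has a value when the two graphs are the same connected undirected graph. Both groups point out that the conclusion can fail on infinite directed graphs. In an example in \cite[\S 2.1]{pssw}, it fails although every vertex leads to a terminal one.

\subsection{What is new here, and what is borrowed}
Our graphs are infinite and directed, and the two players share no edge, so these results do not apply. We know of no earlier result on draws for random-turn games on GW trees. We find that the phase transitions of alternating play disappear within every family of finite-mean laws with given supports. A different transition takes their place, in the \emph{tail exponent} of the offspring law.

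Three ideas in the proofs come from elsewhere. Examining a vertex where two solutions of the recursion differ most is the method of \cite[Theorem 3]{richman}. On an infinite tree such a vertex need not exist, and much of our work goes into producing one. Comparing the extreme valuations of a game on a random tree by playing them against each other is in the spirit of W\"astlund \cite{wastlund}. The critical exponents arise from the same optimization as Kelly's proportional betting \cite{kelly}.

\subsection{Definitions and the main example}

\begin{defn}
Let $[m]=\{1,\dots,m\}$ be a set of colours. For each $j\in[m]$, fix a law $\chi_j$ on $\mathbb{N}_0^m$ and a subset $S_j\subset[m]$. Starting from a root $\phi$, each vertex $v$ of colour $\sigma(v)=j$ has children independently of all other vertices, and the numbers of its children of the $m$ colours have joint law $\chi_j$. Let $C_1(v)$ be the set of children of $v$ with colour in $S_{\sigma(v)}$, and let $C_2(v)$ be the set of its other children.
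\end{defn}

\begin{defn}
Fix $\theta_1,\theta_2>0$ with $\theta_1+\theta_2=1$. The players P1 and P2 see the whole tree. In each round an independent toss selects P$i$ with probability $\theta_i$. She must move the token from its position $v$ to a vertex of $C_i(v)$ of her choice. If $C_i(v)$ is empty, she is \emph{stuck} and the game ends.
\begin{enumerate}
\item In the \emph{normal game}, the stuck player loses.
\item In the \emph{mis\`ere game}, the stuck player wins.
\item In the \emph{escape game}, P1 (Stopper) wins if the game ends, and P2 (Escaper) wins if it does not.
\end{enumerate}
\end{defn}

Fix the tree and an initial vertex $v$. Let $L(v)$ be the supremum over strategies of P1, of the infimum over strategies of P2, of the probability that P1 wins after finitely many rounds. Let $1-U(v)$ be the corresponding quantity for P2. The \emph{draw gap} is
\[
D(v)=U(v)-L(v),
\]
the probability left over after each player has taken what she can guarantee. We say that there are \emph{no draws} if $D=0$. In the escape game $U=1$, and $D$ is Escaper's winning probability.

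Our main example is the \emph{bi-type Poisson tree} of \cite{podder}. Each vertex is blue or red and has a Poisson$(\lambda)$ number of children. The children of a blue vertex are independently blue or red with probabilities $p_b$ and $p_r=1-p_b$. Those of a red vertex are blue or red with probabilities $q_b$ and $q_r=1-q_b$. P1 uses the monochromatic edges and P2 the others.

\subsection{Notation}
We write $\Prob_j$ and $\E_j$ for the law of the tree and its expectation given $\sigma(\phi)=j$. ``Almost surely'' means $\Prob_j$-almost surely for every $j$. By the branching property, a property of the subtree that holds almost surely at $\phi$ holds almost surely at all vertices. Put $N_i=|C_i(\phi)|$ and $N=N_1+N_2$. A \emph{leaf} is a vertex without children. Finally, put
\begin{equation}\label{eq:alpha}
\alpha_i=\left(\theta_1^{\theta_1}\theta_2^{\theta_2}\right)^{1/\theta_i}\in(0,1),\qquad i=1,2.
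\end{equation}
For a fair coin, $\alpha_1=\alpha_2=1/4$.

\subsection{Main results and organization}
The first result rules out draws under a tail condition much weaker than a finite mean.

\begin{theorem}\label{thm:nodraw}
Suppose that $\chi_j(\mathbf 0)>0$ for every $j$, and that
\begin{equation}\label{eq:tail}
\max_j\Prob_j[N_i\geqslant n]=O(n^{-\alpha_i})\quad\text{as }n\to\infty
\end{equation}
for $i=1,2$. Then in each of the three games, almost surely $D(v)=0$ for every $v$. For the escape game, \eqref{eq:tail} is needed only for $i=2$.
\end{theorem}

Without leaves there can be draws, for example when every vertex has one child for each player. Under a finite mean, however, draws can occur only if some colour has a positive gap with probability one.

\begin{theorem}\label{thm:dichotomy}
Suppose that $\E_j[N]<\infty$ for every $j$. In each of the three games, exactly one of the following holds.
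\begin{enumerate}
\item Almost surely, $D(v)=0$ for every $v$.
\item There are a colour $j$ and constants $x<y$ with $\Prob_j[L(\phi)=x,\ U(\phi)=y]=1$.
\end{enumerate}
Given the game, the coin and the sets $S_j$, the alternative that holds depends on the finite-mean laws $\chi_1,\dots,\chi_m$ only through their supports.
\end{theorem}

Since $D=0$ on a finite tree, the first alternative holds whenever the means are finite and the tree can die out from every root colour. Our next result shows that the exponents in Theorem~\ref{thm:nodraw} are optimal.

\begin{theorem}\label{thm:sharp}
Fix $i\in\{1,2\}$ and $\beta>0$. Take two colours, with $S_j=\{j\}$. Let each vertex be a leaf with probability $1/2$. Otherwise let it have exactly one child in $C_{3-i}$, and at least $n$ children in $C_i$ with probability $n^{-\beta}$ for each $n\geqslant1$. In the normal and mis\`ere games,
\[
\Prob_j[D(\phi)>0]>0\quad\text{if and only if}\quad\beta<\alpha_i.
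\]
For $i=2$, the same holds in the escape game.
\end{theorem}

Theorem~\ref{thm:nodraw} applies to the bi-type Poisson tree for every $\lambda$. The normal game on it therefore has a value $V=L(\phi)=U(\phi)$, and it remains to say who wins. Put
\[
s_1=\min\{p_b,q_r\},\qquad s_2=\min\{p_r,q_b\},\qquad
\kappa_i=s_{3-i}\log\frac1{\theta_i},\qquad \Lambda=\frac{\lambda}{\log\lambda}.
\]

\begin{theorem}\label{thm:poisson}
Consider the normal game on the bi-type Poisson tree, with $p_b,q_r,\theta_1\in(0,1)$ fixed. For either colour of the root, the following limits hold in probability as $\lambda\to\infty$.
\begin{enumerate}
\item $\displaystyle\frac1\Lambda\log\frac{V}{1-V}\to\kappa_2-\kappa_1$. In particular, $V\to1$ if $\theta_1^{s_2}>\theta_2^{s_1}$, and $V\to0$ if $\theta_1^{s_2}<\theta_2^{s_1}$.
\item Fix $t>0$. The probability with which \textup{P}$i$ can guarantee a win within $\lfloor e^{t\Lambda}\rfloor$ rounds tends to $0$ if $t<\kappa_i$, and to $1$ if $\kappa_i<\min\{t,\kappa_{3-i}\}$.
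\end{enumerate}
\end{theorem}

With a fair coin, P1 therefore wins in the limit if $p_b+q_r>1$ and loses if $p_b+q_r<1$. If $p_b=q_r=1/3$, so that P1 owns a third of the edges, her critical share of the turns is $(\sqrt5-1)/2$.

\begin{remark}\label{rem:bid}
Replace the coin by an auction, in which the higher bidder pays her bid to the opponent and names the player who must move. The argument of \cite[Theorem 2]{richman}, recalled in \S\ref{sub:rec}, applies with $L$ and $U$ computed for a fair coin. It shows that P1 can force a win if her share of the money exceeds $1-L$, and that P2 can if P1's share is below $1-U$. Under the hypotheses of Theorem~\ref{thm:nodraw} with $\alpha_1=\alpha_2=1/4$, these two thresholds almost surely coincide.
\end{remark}

Theorems~\ref{thm:nodraw} and \ref{thm:dichotomy} are proved together in \S\ref{sec:main}. We prove Theorem~\ref{thm:sharp} in \S\ref{sec:sharp} and Theorem~\ref{thm:poisson} in \S\ref{sec:poisson}.

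\section{Proofs of Theorems~\ref{thm:nodraw} and \ref{thm:dichotomy}}\label{sec:main}

After setting up the recursions, we show that the largest possible gap, if positive, is attained with positive probability. We then show that such a gap is sensitive to the replacement of a single, arbitrarily distant subtree. This is incompatible with the convergence of the finite-horizon values, except in the second case of Theorem~\ref{thm:dichotomy}.

\subsection{The recursions}\label{sub:rec}
Let $g_i=1$ if P1 wins when P$i$ is stuck, and let $g_i=0$ otherwise. The normal, mis\`ere and escape games have $(g_1,g_2)=(0,1)$, $(1,0)$ and $(1,1)$ respectively. We allow $(0,0)$ as well. Exchanging the players is then a symmetry of the set-up, which replaces $(L,U)$ by $(1-U,1-L)$.

For a function $f$ from the vertices to $[0,1]$, define
\[
\Phi f(v)=\theta_1\max_{C_1(v)}f+\theta_2\min_{C_2(v)}f,
\]
where an empty maximum is $g_1$ and an empty minimum is $g_2$. At a leaf, $\Phi f$ equals
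\[
g=\theta_1g_1+\theta_2g_2.
\]
When P$i$ is stuck, we send the token to an absorbing state $\partial_i$, at which $L$ and $U$ are both defined to be $g_i$.

\begin{lemma}\label{lem:rec}
Let $L_n=\Phi^n0$ and $U_n=\Phi^n1$. Then $L_n\uparrow L$ and $U_n\downarrow U$. Moreover $L\leqslant U$, $\Phi L=L$ and $\Phi U=U$.
\end{lemma}

\begin{proof}
This is standard; compare \cite[Lemma 2.1]{pssw}. By backward induction, $L_n$ is the probability with which P1 can guarantee a win within $n$ rounds. As $\Phi$ is monotone and all degrees are finite, $L_n$ increases to a fixed point $L'\leqslant L$ of $\Phi$. Put $L'(\partial_i)=g_i$. If P2 always moves to a child minimizing $L'$, then $L'$ evaluated at the token is a non-negative supermartingale, and it equals $1$ once P1 has won. Hence $L\leqslant L'$. The claims about $U$ follow by symmetry, and $L_n\leqslant U_n$ gives $L\leqslant U$.
\end{proof}

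To check Remark~\ref{rem:bid}, write $1-L_n(v)=(a_1+a_2)/2$, where $a_1=1-\max_{C_1(v)}L_{n-1}$ and $a_2=1-\min_{C_2(v)}L_{n-1}$. Suppose that P1's share exceeds $1-L_n(v)$, and let her bid $|a_1-a_2|/2$. If she wins the bid, she keeps more than the smaller $a_k$ and names P$k$. If she loses it, she has more than both. By induction she wins within $n$ rounds. The claim for P2 is symmetric.

Let $v^{(1)}$ be a vertex of $C_1(v)$ maximizing $U$, and let $v^{(2)}$ be a vertex of $C_2(v)$ minimizing $L$. Break ties by a fixed ordering of the children, and put $v^{(i)}=\partial_i$ if $C_i(v)$ is empty. Lemma~\ref{lem:rec} gives
\begin{equation}\label{eq:mart}
U(v)\leqslant\theta_1U(v^{(1)})+\theta_2U(v^{(2)}),\qquad
L(v)\geqslant\theta_1L(v^{(1)})+\theta_2L(v^{(2)}).
\end{equation}
The \emph{defensive play} $v_0,v_1,\dots$ is the Markov chain that moves from $v$ to $v^{(i)}$ with probability $\theta_i$. Unless stated otherwise, it starts at $\phi$. Write $Z=(L,U)$. On each fixed tree, \eqref{eq:mart} says that $U(v_t)$ is a bounded submartingale and $L(v_t)$ is a bounded supermartingale. So $Z(v_t)$ converges with probability one to a limit $Z_\infty$.

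\subsection{The limit of the defensive play}
We shall show that $Z_\infty$ has only finitely many possible values off the diagonal $\Delta=\{(x,x):x\in[0,1]\}$. The exponents \eqref{eq:alpha} enter through the next two lemmas. In both, $\alpha=\alpha_2$, and
\[
h(u)=1+\log u-u^{-1/2},
\]
which is an increasing bijection from $[1,\infty)$ to $[0,\infty)$.

\begin{lemma}\label{lem:ineq}
There is $\xi>0$ such that for all $s,t\geqslant1$,
\[
\theta_1h(s)+\theta_2h(t)\leqslant h(s+\alpha t)-\xi\,(s+\alpha t)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Since $\alpha^{\theta_2}=\theta_1^{\theta_1}\theta_2^{\theta_2}$, the weighted AM-GM inequality gives
\begin{equation}\label{eq:amgm}
s+\alpha t\geqslant(s/\theta_1)^{\theta_1}(\alpha t/\theta_2)^{\theta_2}=s^{\theta_1}t^{\theta_2}.
\end{equation}
This deals with the logarithms. Next,
\[
\theta_1s^{-1/2}+\theta_2t^{-1/2}\geqslant\left(s^{\theta_1}t^{\theta_2}\right)^{-1/2}\geqslant(s+\alpha t)^{-1/2}.
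\]
The first inequality is strict if $s\ne t$, and the second is strict if $s=t$. The ratio of the left side to the right side is a continuous function of $s/t$ that tends to infinity as $s/t\to0$ and as $s/t\to\infty$. It is therefore at least $1+\xi$ for some $\xi>0$.
\end{proof}

\begin{lemma}\label{lem:kelly}
Suppose that $\chi_j(\mathbf0)>0$ for all $j$ and that \eqref{eq:tail} holds for $i=2$. Then there is $c>0$ with the following property. Let $W(v)\in[0,1]$ be a measurable function of the coloured subtree rooted at $v$, with $\Prob_j[W(\phi)>0]\leqslant c$ for all $j$. Suppose that whenever $W(v)>0$, the sets $C_1(v)$ and $C_2(v)$ are non-empty, $C_1(v)$ contains no leaf, and
\[
W(v)\leqslant\theta_1\max_{C_1(v)}W+\theta_2\max_{C_2(v)}W.
\]
Then $W(\phi)=0$ almost surely.
\end{lemma}

\begin{proof}
We take $c=e^{-u_0}$, where $u_0>1$ is chosen below and depends only on the offspring laws and the coin. The same is true of the constants denoted by $C$. Call $M>0$ \emph{admissible} if
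\[
\Prob_j[W(\phi)>Mh(u)]\leqslant e^{-u}\qquad\text{for all }u\geqslant1\text{ and all }j.
\]
This inequality is automatic if $u\leqslant u_0$, and also if $Mh(u)\geqslant1$. Hence $1/h(u_0)$ is admissible. Let $M$ be the infimum of the admissible numbers. If $M=0$, then $\Prob_j[W(\phi)>0]\leqslant e^{-u}$ for all $u$, and we are done. So suppose that $M>0$. By monotone convergence, $M$ is admissible.

Put $X(v)=h^{-1}(W(v)/M)$, so that $\Prob_j[X(\phi)\geqslant u]\leqslant e^{-u}$ for $u>1$. Let $X_i$ be the maximum of $X$ over $C_i(\phi)$, or $1$ if this set is empty. Let $F$ be the event that $C_1(\phi)$ contains no leaf, and let $p_0=\min_j\chi_j(\mathbf0)$.

Condition on the first generation. Then $(F,X_1)$ and $X_2$ are independent, because $C_1(\phi)$ and $C_2(\phi)$ are disjoint. For $s>1$, the conditional probability of $F\cap\{X_1\geqslant s\}$ is at most
\[
\sup_{k\geqslant1}k(1-p_0)^{k-1}e^{-s}\leqslant Ce^{-s}.
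\]
For $t>1$, that of $\{X_2\geqslant t\}$ is at most $\min\{1,N_2e^{-t}\}$. By \eqref{eq:tail} and $\alpha<1$,
\[
\E_j\left[\min\{1,N_2e^{-t}\}\right]=e^{-t}\int_0^{e^t}\Prob_j[N_2>r]\,dr\leqslant Ce^{-\alpha t}.
\]
Using the trivial bound $1$ for smaller arguments, we obtain
\[
\Prob_j[F,\ X_1\geqslant s,\ \alpha X_2\geqslant t]\leqslant Ce^{-s-t}\qquad\text{for all real }s,t.
\]
For $w>0$, it follows that
\begin{equation}\label{eq:sum}
\Prob_j[F,\ X_1+\alpha X_2>w]\leqslant\sum_{k=0}^{\lfloor w\rfloor}\Prob_j[F,\ X_1\geqslant k,\ \alpha X_2\geqslant w-k-1]\leqslant C(w+1)e^{-w}.
\end{equation}

Take $w=u+2\log u$, and note that $h(w)-h(u)=O(u^{-1}\log u)$. We can therefore choose $u_0$ so that for all $u\geqslant u_0$, the right side of \eqref{eq:sum} is at most $e^{-u}$ and
\[
0\leqslant h(w)-\xi w^{-1/2}\leqslant h(u)-\tfrac12\xi u^{-1/2}.
\]
If $W(\phi)>0$, then $F$ occurs and $W(\phi)\leqslant M(\theta_1h(X_1)+\theta_2h(X_2))$. The function $r\mapsto h(r)-\xi r^{-1/2}$ is increasing, so Lemma~\ref{lem:ineq} and \eqref{eq:sum} give
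\begin{equation}\label{eq:better}
\Prob_j\left[W(\phi)>M\left(h(u)-\tfrac12\xi u^{-1/2}\right)\right]\leqslant e^{-u}\qquad\text{for }u\geqslant u_0.
\end{equation}

Choose $u_1>u_0$ with $Mh(u_1)\geqslant2$. Then choose $M'\in(M/2,M)$ with $(M-M')h(u_1)\leqslant\frac12M\xi u_1^{-1/2}$. The inequality defining admissibility holds for $M'$ on $[u_0,u_1]$ by \eqref{eq:better}, and it is automatic outside this interval. This contradicts the minimality of $M$.
\end{proof}

\begin{lemma}\label{lem:atoms}
Under the hypotheses of either Theorem~\ref{thm:nodraw} or Theorem~\ref{thm:dichotomy}, there is $c>0$ with the following property. Let $Q$ be the finite set of points $z$ with $\max_j\Prob_j[Z(\phi)=z]\geqslant c$. On almost every tree, $Z_\infty\in Q\cup\Delta$ with probability one.
\end{lemma}

\begin{proof}
The constant $c$ is specified below. Let $z=(x,y)\notin Q$ with $x<y$. Choose an open square $B$ centred at $z$ and disjoint from $\Delta$, so small that $\Prob_j[Z(\phi)\in B]<c$ for all $j$. We may shrink $B$ further. Countably many of the resulting squares cover all such $z$, so it suffices to show that on almost every tree, $Z_\infty\in B$ has probability zero.

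Call a vertex $v$ \emph{good} if $Z(v)$, $Z(v^{(1)})$ and $Z(v^{(2)})$ all lie in $B$. In that case $v^{(1)}$ and $v^{(2)}$ are two distinct children of $v$. If $Z(v_t)\in B$ and $v_t$ is not good, then $Z(v_{t+1})\notin B$ with conditional probability at least $\min\{\theta_1,\theta_2\}$. By the conditional Borel-Cantelli lemma, on the event $Z_\infty\in B$ the play eventually visits only good vertices.

Let $W(v)$ be the probability that the defensive play started at $v$ visits only good vertices. By the Markov property, it is enough to prove that $W(\phi)=0$ almost surely. We have
\[
W(v)=\mathbf 1\{v\text{ is good}\}\left(\theta_1W(v^{(1)})+\theta_2W(v^{(2)})\right),\qquad\Prob_j[W(\phi)>0]<c.
\]

\emph{Under the hypotheses of Theorem~\ref{thm:dichotomy}.} By dominated convergence, we can choose $c$ so that $\rho=\max_j\E_j[N\min\{1,cN\}]<1$. Let $r_n$ be the maximum over $j$ of the $\Prob_j$-probability that $\phi$ starts a downward path of $n$ good vertices. If $\phi$ starts such a path with $n+1$ vertices, then one child starts such a path with $n$ vertices, and a different child has $Z\in B$. Conditioning on the first generation gives $r_{n+1}\leqslant\rho r_n$. Hence there is almost surely no infinite path of good vertices from $\phi$, and $W(\phi)=0$.

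\emph{Under the hypotheses of Theorem~\ref{thm:nodraw}.} Suppose first that $x<g$. At a good vertex,
\[
\max_{C_1(v)}L=\frac{L(v)-\theta_2L(v^{(2)})}{\theta_1},
\]
which is less than $g$ once $B$ is small enough. Then $C_1(v)$ contains no leaf, and Lemma~\ref{lem:kelly} applies. If instead $x\geqslant g$, then $y>g$. The same argument then applies with the players exchanged, and it uses \eqref{eq:tail} for $i=1$. We take $c$ small enough for both applications of Lemma~\ref{lem:kelly}. In the escape game $g=1$, so the second case does not arise.
\end{proof}

\subsection{The widest gap}\label{sub:gap}
In this subsection we assume the hypotheses of either theorem, and we suppose that $\Prob_j[D(\phi)>0]>0$ for some $j$.

Let $\Sigma$ be the union of $\Delta$ and the supports of the laws of $Z(\phi)$ under $\Prob_1,\dots,\Prob_m$. This set is compact, and almost surely it contains $Z(v)$ for every $v$. Let $\delta>0$ be the maximum of $y'-x'$ over $(x',y')\in\Sigma$. Among the maximizers, let $(x,y)$ be the one with the largest second coordinate. Put
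\[
\cE=\{v:Z(v)=(x,y)\}.
\]

\begin{lemma}\label{lem:flat}
We have $\Prob_j[\phi\in\cE]>0$ for some $j$. Almost surely, every $v\in\cE$ satisfies $v^{(1)},v^{(2)}\in\cE$ and
\begin{equation}\label{eq:flat}
\max_{C_1(v)}L=\min_{C_2(v)}L=x,\qquad\max_{C_1(v)}U=\min_{C_2(v)}U=y.
\end{equation}
\end{lemma}

\begin{proof}
The point $(x,y)$ lies in one of the supports. By Lemma~\ref{lem:atoms}, we can therefore find trees $T_1,T_2,\dots$ along which $Z(\phi)\to(x,y)$, and on each of which the law of $Z_\infty$ is carried by the compact set $\Sigma\cap(Q\cup\Delta)$. Let $\nu$ be a subsequential weak limit of these laws. Both $D(v_t)$ and $U(v_t)$ are bounded submartingales, so
\[
\int(y'-x')\,d\nu(x',y')\geqslant\delta,\qquad\int y'\,d\nu(x',y')\geqslant y.
\]
The first inequality shows that $\nu$ is carried by the maximizers, and the second then shows that $\nu$ is the point mass at $(x,y)$. Hence $(x,y)\in Q$, which proves the first claim.

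Let $v\in\cE$. By \eqref{eq:mart}, $\delta\leqslant\theta_1D(v^{(1)})+\theta_2D(v^{(2)})$, so both gaps equal $\delta$. Thus $U(v^{(i)})\leqslant y$ for $i=1,2$, and \eqref{eq:mart} forces equality. So $v^{(1)},v^{(2)}\in\cE$. This gives $\max_{C_1(v)}U=y$ and $\min_{C_2(v)}L=x$. The other two identities follow from $\Phi L=L$ and $\Phi U=U$.
\end{proof}

Define the sets of colours
\[
J_1=\{j:\Prob_j[L(\phi)\leqslant x]=1\},\qquad J_2=\{j:\Prob_j[U(\phi)\geqslant y]=1\}.
\]
An \emph{$i$-path} is a sequence $w_0,w_1,\dots$ with $w_{k+1}\in C_i(w_k)$ for every $k$.

\begin{lemma}\label{lem:switch}
For $i=1,2$, almost surely every infinite $i$-path in $\cE$ contains a vertex with colour in $J_i$.
\end{lemma}

\begin{proof}
We use only \eqref{eq:flat}, which is symmetric in the two players, so we may take $i=1$. It suffices to consider paths starting at $\phi$. We may assume that $J_1\ne[m]$, and we put $p=\min_{j\notin J_1}\Prob_j[L(\phi)>x]>0$.

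Label the vertices by words in the usual Ulam-Harris way. For a word $w$ of length $n$, let $A_w$ be the event that:
\begin{itemize}
\item $w$ belongs to the tree, $\sigma(w)\notin J_1$, and its ancestral line $\phi=w_0,\dots,w_n=w$ is a $1$-path;
\item for each $k<n$, we have $\min_{C_2(w_k)}L=x$, and $L\leqslant x$ on $C_1(w_k)\setminus\{w_{k+1}\}$.
\end{itemize}
This event does not depend on the strict descendants of $w$. Hence $A'_w=A_w\cap\{L(w)>x\}$ satisfies $\Prob_j[A'_w]\geqslant p\,\Prob_j[A_w]$.

On $A'_w$, the equation $\Phi L=L$ gives $L(w_k)>x$ for $k=n,n-1,\dots,0$ in turn. So $w_{k+1}$ is the only vertex of $C_1(w_k)$ with $L>x$. This determines $w$ from the tree, and therefore the events $A'_w$ with $|w|=n$ are disjoint.

On $A_w$ we also have $L_0(w_n)=0\leqslant x$. Since $L_k\leqslant L$ at the vertices off the path, the same induction gives $L_{n-k}(w_k)\leqslant x$ for all $k$. Consequently
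\[
p\sum_{|w|=n}\Prob_j[A_w]\leqslant\sum_{|w|=n}\Prob_j[A'_w]\leqslant\Prob_j[L_n(\phi)\leqslant x<L(\phi)].
\]
The right side tends to $0$ because $L_n\uparrow L$. By \eqref{eq:flat}, an infinite $1$-path in $\cE$ that starts at $\phi$ and avoids the colours of $J_1$ would make $\bigcup_{|w|=n}A_w$ occur for every $n$. Such a path therefore has probability zero.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:nodraw}]
Suppose that the conclusion fails, so that \S\ref{sub:gap} applies. By Lemma~\ref{lem:flat}, with positive probability $\cE$ contains an infinite $1$-path and an infinite $2$-path. By Lemma~\ref{lem:switch}, both $J_1$ and $J_2$ are non-empty. A root of any colour is a leaf with positive probability, and then $L(\phi)=U(\phi)=g$. Hence $g\leqslant x$ and $g\geqslant y$, contradicting $x<y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
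Suppose that the first alternative fails, so that \S\ref{sub:gap} applies. Let $\cE'$ be the set of vertices of $\cE$ with colour in $J_1$. By Lemmas~\ref{lem:flat} and \ref{lem:switch}, $\cE'$ is non-empty with positive probability for some root colour.

We claim that almost surely every $v\in\cE'$ has a child in $C_2(v)$ with colour in $J_1$. Otherwise, by Lemma~\ref{lem:flat}, for some $j\in J_1$ the following event has positive $\Prob_j$-probability: $\max_{C_1(\phi)}L=x$, and $C_2(\phi)$ is non-empty with all its colours outside $J_1$. This event is determined by the first generation and the subtrees rooted in $C_1(\phi)$. Given these, there is positive probability that $L>x$ throughout $C_2(\phi)$. Then $L(\phi)>x$, contradicting $j\in J_1$.

A child as in the claim has $L\leqslant x$ because of its colour, and $U\geqslant y$ by \eqref{eq:flat}. Its gap is at most $\delta=y-x$, so it lies in $\cE'$. Iterating, we find with positive probability an infinite $2$-path in $\cE'$. Lemma~\ref{lem:switch} now yields a colour $j\in J_1\cap J_2$. Since $D\leqslant\delta$, we have $Z(\phi)=(x,y)$ with $\Prob_j$-probability one. This is the second alternative.

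Finally, $\Prob_j[L(\phi)\leqslant x,\ U(\phi)\geqslant y]=1$ holds if and only if $\Prob_j[L_n(\phi)\leqslant x,\ U_n(\phi)\geqslant y]=1$ for every $n$. The latter condition depends only on which configurations of the first $n$ generations are possible, and hence only on the supports of the $\chi_k$. So the first alternative also fails for all other laws with the same supports.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

If $\beta\geqslant\alpha_i$, Theorem~\ref{thm:nodraw} applies. Suppose that $\beta<\alpha_i$, and take $i=2$ first. Choose $\gamma\in(\beta,\alpha_2)$, and put $r_1=\theta_1$ and $r_2=\theta_2/\gamma$. Then
\begin{equation}\label{eq:drift}
r_1+\beta r_2<1,\qquad\theta_1\log r_1+\theta_2\log r_2=\theta_2\log(\alpha_2/\gamma)>0.
\end{equation}
Think of a subtree property of probability $e^{-u}$ as a capital $u$. P2 will stake this capital on the tosses, so that it is multiplied by $r_k$ whenever P$k$ is selected.

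Fix a large $u_0$. For $u>0$, define sets of vertices $H_n(u)$ as follows. If $n=0$ or $u<u_0$, then $H_n(u)$ contains every vertex. For $u\geqslant u_0$, let $v\in H_{n+1}(u)$ if $C_k(v)\cap H_n(r_ku)$ is non-empty for both $k=1$ and $k=2$.

We show by induction on $n$ that $\Prob_j[\phi\in H_n(u)]\geqslant e^{-u}$ for all $j$ and $u$. Only $u\geqslant u_0$ needs an argument. The root has at least $\lceil e^{r_2u}\rceil$ children in $C_2(\phi)$ with probability at least $\frac14e^{-\beta r_2u}$. Given this, one of them lies in $H_n(r_2u)$ with probability at least $1-e^{-1}$. Independently, the child in $C_1(\phi)$ lies in $H_n(r_1u)$ with probability at least $e^{-r_1u}$. Thus
\[
\Prob_j[\phi\in H_{n+1}(u)]\geqslant\tfrac14(1-e^{-1})\,e^{-(r_1+\beta r_2)u}\geqslant e^{-u},
\]
by \eqref{eq:drift}, provided that $u_0$ is large enough.

The sets $H_n(u)$ decrease in $n$ to a set $H(u)$, and $\Prob_j[\phi\in H(u_0)]\geqslant e^{-u_0}$. As degrees are finite, every $v\in H(u)$ with $u\geqslant u_0$ has a child in $C_k(v)\cap H(r_ku)$ for $k=1,2$.

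Suppose that $\phi\in H(u_0)$. Start with $u=u_0$, and multiply $u$ by $r_k$ whenever P$k$ is selected. As long as $u\geqslant u_0$, nobody is stuck and P2 can keep the token in $H(u)$, since P1 has only one move. By \eqref{eq:drift}, $\log u$ performs a random walk with positive drift. With some probability $\varepsilon>0$, it never falls below its starting point, and the game never ends.

On this tree the game can end only at a leaf, where P1 wins with probability $g$. Hence $L(\phi)\leqslant g(1-\varepsilon)$. The constant function $g$ is a fixed point of $\Phi$, so $U\geqslant g$. Therefore $D(\phi)\geqslant g\varepsilon$, which is positive in all three games.

For $i=1$, exchanging the players gives $D(\phi)\geqslant(1-g)\varepsilon'$ with positive probability, for some $\varepsilon'>0$. This bound is positive in the normal and mis\`ere games. \qed

\section{Proof of Theorem~\ref{thm:poisson}}\label{sec:poisson}

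Fix $i\in\{1,2\}$, and let $i'=3-i$. We construct a strategy for P$i$ that turns the game into a race between two runs of tosses. A run of about $s_{i'}\Lambda$ tosses in her favour lets her reach a dead end of her opponent, while the opponent needs a run of about $s_i\Lambda$ tosses to harm her.

Fix $\varepsilon\in(0,\min\{s_1,s_2\})$. Let $K=\lfloor(s_i-\varepsilon)\Lambda\rfloor$, and let $R$ be the least even integer with $R\geqslant(s_{i'}+\varepsilon)\Lambda$. Given the colour of $v$, the numbers $|C_1(v)|$ and $|C_2(v)|$ are independent Poisson variables, and $|C_i(v)|$ has mean at least $\lambda s_i$. Let $j_*$ be a colour at which $|C_{i'}(v)|$ has mean exactly $\lambda s_{i'}$. Moves of P1 preserve the colour, and moves of P2 change it. Since $R$ is even, an $i$-path with $R$ edges that starts at colour $j_*$ also ends at colour $j_*$.

\subsection{A set of vertices that the player can keep to}
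For a set $\cA$ of vertices, let $\cG(\cA)$ be the set of $v$ such that every vertex reached from $v$ by an $i'$-path with between $1$ and $K-1$ edges lies in $\cA$. An \emph{$\cA$-plan} at $v$ is an $i$-path starting at $v$ of the following form.
\begin{itemize}
\item If $\sigma(v)\neq j_*$, it has one edge and ends in $\cA\cap\cG(\cA)$.
\item If $\sigma(v)=j_*$, it is a path $v=w_0,\dots,w_R$ with $w_1,\dots,w_{R-1}\in\cG(\cA)$, $w_R\in\cA$ and $C_{i'}(w_R)=\emptyset$.
\end{itemize}
In both cases the plan ends in $\cA$, and all its vertices after the first lie in $\cG(\cA)$.

\begin{lemma}\label{lem:plans}
For either root colour, with probability tending to $1$ as $\lambda\to\infty$, there is a set $\cA$ such that $\phi\in\cA\cap\cG(\cA)$ and every vertex of $\cA$ has an $\cA$-plan.
\end{lemma}

\begin{proof}
Let $\cA_0$ contain all vertices, and let $\cA_{n+1}$ be the set of vertices that have an $\cA_n$-plan. These sets decrease to a set $\cA$. Each vertex has only finitely many candidate paths, so every vertex of $\cA$ has an $\cA$-plan.

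Given $\sigma(v)$, whether $v\in\cA_n$ depends only on $C_i(v)$ and the subtrees rooted there. Whether $v\in\cG(\cA_n)$, and whether $C_{i'}(v)$ is empty, depend only on $C_{i'}(v)$ and the subtrees rooted there. These two collections of subtrees are independent.

Put $\eta=e^{-(s_i-\varepsilon/2)\lambda}$. We show by induction that $\Prob_j[\phi\notin\cA_n]\leqslant\eta$ for both colours and all $n$, once $\lambda$ exceeds a threshold that does not depend on $n$. Assume the bound for $n$. A first moment estimate gives
\begin{equation}\label{eq:G}
\Prob_j[\phi\notin\cG(\cA_n)]\leqslant\sum_{k=1}^{K-1}\lambda^k\eta\leqslant\lambda^K\eta\leqslant e^{-\varepsilon\lambda/2}.
\end{equation}
For $j\ne j_*$ it follows that
\[
\Prob_j[\phi\notin\cA_{n+1}]\leqslant\exp\left\{-\lambda s_i\left(1-\eta-e^{-\varepsilon\lambda/2}\right)\right\}\leqslant\eta.
\]

Now take $j=j_*$. The colours along a plan are then determined. For $1\leqslant k\leqslant R$, let $\omega_k$ be the probability that a vertex of the colour of $w_k$ starts an $i$-path $w_k,\dots,w_R$ whose vertices meet the requirements of an $\cA_n$-plan. By independence and \eqref{eq:G}, we have $\omega_R\geqslant\frac12e^{-\lambda s_{i'}}$, and for $k<R$,
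\begin{equation}\label{eq:omega}
\omega_k\geqslant\left(1-e^{-\varepsilon\lambda/2}\right)\left(1-e^{-\lambda s_i\omega_{k+1}}\right)\geqslant\tfrac14\min\{1,\lambda s_i\omega_{k+1}\}.
\end{equation}
Since $(\lambda s_i/4)^{R-2}=e^{(s_{i'}+\varepsilon+o(1))\lambda}$, iteration gives $\omega_2\geqslant1/4$ for large $\lambda$. The first inequality in \eqref{eq:omega} then gives $\omega_1=1-o(1)$, uniformly in $n$. Hence $\Prob_{j_*}[\phi\notin\cA_{n+1}]\leqslant e^{-\lambda s_i\omega_1}\leqslant\eta$, which completes the induction.

Letting $n\to\infty$, we find that $\phi\in\cA\cap\cG(\cA)$ with probability at least $1-\eta-e^{-\varepsilon\lambda/2}$.
\end{proof}

\subsection{The race between the two runs}
Fix a tree as in Lemma~\ref{lem:plans}, with $\lambda$ so large that $K\geqslant3$, and fix any strategy of P$i'$. In this subsection, $\Prob$ and $\E$ refer to the play on this tree.

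P$i$ follows a plan whenever she is selected. She chooses a new plan at the start, after each move of her opponent, and whenever she completes a plan. Each of her moves ends in $\cG(\cA)$, and each plan ends in $\cA$. She therefore always has a plan, and is never stuck, until P$i'$ wins $K$ consecutive tosses.

Let $\tau$ be the first round in which either the game ends or P$i'$ wins a $K$-th consecutive toss. We speak of \emph{success} if the game ends in round $\tau$, in which case P$i$ wins. We speak of \emph{failure} if $\tau$ is finite and the game does not end in round $\tau$.

Divide the rounds into blocks of length $R+4$. Suppose that a block begins at or before round $\tau$, and consider the following course of tosses from its start.
\begin{enumerate}
\item P$i$ is selected, and then P$i'$ is selected. The token is now in $\cA$.
\item If its colour is not $j_*$, then P2 is selected once. Whether P2 is P$i$ or P$i'$, the token is now at a vertex of $\cA$ of colour $j_*$, and P$i$ chooses a new plan.
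\item P$i$ is selected $R$ times, and then P$i'$ is selected and is stuck.
\end{enumerate}
The opponent may be stuck earlier in this course, but she does not win three consecutive tosses during it. So, given the past, success occurs in this block with probability at least
\[
\pi=(\theta_1\theta_2)^4\,\theta_i^{R}.
\]
Summing over the blocks gives
\begin{equation}\label{eq:success}
\Prob[\text{success}]\geqslant\frac{\pi}{R+4}\,\E[\tau].
\end{equation}
In particular $\tau$ is finite, and the probabilities of success and failure add up to $1$.

Failure requires a run of $K$ tosses for P$i'$ that begins in some round $r\leqslant\tau$. The event $\{\tau\geqslant r\}$ is independent of the tosses from round $r$ onwards. Hence
\begin{equation}\label{eq:failure}
\Prob[\text{failure}]\leqslant\theta_{i'}^K\,\E[\tau],\qquad
\Prob[\text{failure},\ \tau\leqslant n]\leqslant n\,\theta_{i'}^K.
\end{equation}
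Put $a=\log(1/(\theta_1\theta_2))$. The definitions of $K$ and $R$ give, for large $\lambda$,
\begin{equation}\label{eq:rates}
\theta_{i'}^K\leqslant e^{-(\kappa_{i'}-a\varepsilon)\Lambda},\qquad
\frac{\pi}{R+4}\geqslant e^{-(\kappa_i+a\varepsilon)\Lambda}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
By \eqref{eq:success}, \eqref{eq:failure} and \eqref{eq:rates}, the odds that P$i$ wins are at least $e^{(\kappa_{i'}-\kappa_i-2a\varepsilon)\Lambda}$, whatever her opponent does. By Theorem~\ref{thm:nodraw}, the winning probabilities that P1 and P2 can guarantee are $V$ and $1-V$. Taking $i=1$ and then $i=2$, we find that with probability tending to $1$,
\[
\left|\frac1\Lambda\log\frac V{1-V}-(\kappa_2-\kappa_1)\right|\leqslant2a\varepsilon.
\]
Since $\varepsilon$ is arbitrary, this proves the first part.

For the second part, let $n=\lfloor e^{t\Lambda}\rfloor$. Against the strategy above, P$i'$ can win within $n$ rounds only if failure occurs by round $n$. If $t<\kappa_{i'}$ and $\varepsilon$ is small, \eqref{eq:failure} and \eqref{eq:rates} show that this has probability tending to $0$. As $i$ is arbitrary, this proves the first assertion.

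Suppose finally that $\kappa_i<\min\{t,\kappa_{i'}\}$ and that $\varepsilon$ is small. The probability of success then tends to $1$. By Markov's inequality, \eqref{eq:success} and \eqref{eq:rates},
\[
\Prob[\tau>n]\leqslant\frac{R+4}{\pi n}\longrightarrow0.
\]
Both estimates are uniform in the strategy of P$i'$, so P$i$ can guarantee a win within $n$ rounds with probability tending to $1$.
\end{proof}

\end{document}
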